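# The Exact Viscosity Threshold for the Viscosity-based Accelerated Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Many learning problems, such as multitask regression with an $\ell_{21}$ penalty, require minimizing the sum $F=g+h$ of a smooth convex loss and a non-smooth convex regularizer. Two modifications of the proximal gradient method are common. Inertial extrapolation [3, 6] reduces the objective error to $O(1/n^2)$. Viscosity approximation [10, 14] mixes a contraction $f$ into the iteration and gives strong convergence to a minimizer selected by $f$. Inertia alone does not give strong convergence [5].

The viscosity-based accelerated gradient algorithm (VAGA) of Verma, Sahu and Shukla [13] combines the two, with inertial weights $\alpha_n$ and viscosity weights $\beta_n$. Its convergence theorem [13, Theorems 4.4 and 4.5] assumes

$$
(\mathrm C_1)\quad \sum_n\|x_{n+1}-x_n\|^2<\infty,\qquad\qquad (\mathrm C_2)\quad \|x_n-x_{n-1}\|/\beta_n\to0 .
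$$

These are conditions on the unknown iterates, and the theorem gives no rate. Later papers, for example [8], dispense with summability. The usual substitute is $\alpha_n\|x_n-x_{n-1}\|/\beta_n\to0$, enforced by reducing $\alpha_n$ during the run. This gives up the prescribed Nesterov momentum.

The closest results that keep the momentum concern Tikhonov regularization, which corresponds to a *constant* map $f$. Shehu [11] and Li, He and Xiao [9] recently proved strong convergence and the rate $o(1/n^2)$ for $\alpha_n\approx1-a/n$, $a>3$, and regularization $B/n^2$ with any $B>0$. A general contraction raises a different difficulty: $I-f$ need not be a gradient, so it can feed energy into the iteration. For differential equations with constant coefficients, Attouch and Maingé [2] found the damping needed to control such a non-potential force. To our knowledge, the corresponding question for VAGA has remained open. We answer it here.

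### 1.1 Contributions

- We prove strong convergence of VAGA for an arbitrary contraction under conditions on the parameters alone, without $(\mathrm C_1)$ or $(\mathrm C_2)$. With Nesterov momentum we also obtain $F(x_n)-\min F=o(1/n^2)$ (Theorem 4.2).
- We show that the parameter range is exact (Theorem 5.5). In particular, let $\alpha_n=\frac{n-1}{n+a-1}$ and $\beta_n=Bn^{-p}$, with $a>1$ and $B,p>0$. Then VAGA converges strongly to the selected minimizer for every problem and every contraction **if and only if**
$$
p=2,\qquad a>3,\qquad B\le\begin{cases}4(a-3),&a\le5,\\ (a-1)^2/2,&a\ge5.\end{cases}\tag{1.1}
$$
The second branch comes from rotations of the plane. The first comes from an infinite-dimensional interaction between the objective and the contraction.
- For $a\ge5$ and a prescribed contraction factor $\kappa\in(0,1)$, the exact condition is $p=2$ and $2B\big(1-\sqrt{1-\kappa^2}\big)<(a-1)^2$. The restriction on $B$ disappears as $\kappa\to0$, in agreement with [9, 11].

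### 1.2 Outline

Section 2 collects the auxiliary lemmas. Section 3 states the algorithm and the parameter assumptions. Section 4 proves convergence. Section 5 constructs the matching counterexamples, and Section 6 concludes.

## 2 Preliminaries

Let $\mathcal H$ be a real Hilbert space. We consider

$$
\min_x F(x)=g(x)+h(x),\tag{2.1}
$$

where $g$ is convex with an $L$-Lipschitz gradient, $h$ is proper, convex and lower semicontinuous, and $S=\operatorname{argmin}F\neq\emptyset$. Let $f:\mathcal H\to\mathcal H$ be a $\kappa$-contraction, that is, $\kappa$-Lipschitz with $\kappa\in[0,1)$. Let $x^*$ be the unique fixed point of $P_S f$. The letters $C,\delta$ denote positive constants that may change between occurrences.

### 2.1 Two standard tools

If $0<c\le1/L$ and $x^+=\operatorname{prox}_{ch}(y-c\nabla g(y))$, then [3, Lemma 2.3] gives

$$
2c\,(F(x^+)-F(u))\le\|y-u\|^2-\|x^+-u\|^2\qquad(u\in\mathcal H).\tag{2.2}
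$$

**Lemma 2.1.** *Let $\chi_n,\theta_n,\eta_n\ge0$, with $\theta_n\to0$, $\sum\theta_n=\infty$ and $\sum\eta_n<\infty$. If*
$$\chi_{n+1}\le(1-\theta_n+\eta_n)\chi_n+o(\theta_n)+\eta_n$$
*for large $n$, then $\chi_n\to0$.*

*Proof.* Without the term $\eta_n\chi_n$, this is Xu's lemma (see [14] and [13, Lemma 4.1]). For large $n$ we have $1-\theta_n+\eta_n\le(1-\theta_n)(1+2\eta_n)$. Hence Xu's lemma applies to $\chi_n/\prod_{k<n}(1+2\eta_k)$, and the products are bounded. □

### 2.2 Estimates for the contraction

In the proofs we translate the space and the objective so that $x^*=0$ and $\min F=0$. Put
$$q=f(0),\qquad Dx=x-f(x)+q .$$
Then
$$
\|x-Dx\|\le\kappa\|x\|\quad(x\in\mathcal H),\qquad \langle q,x\rangle\le0\quad(x\in S).\tag{2.3}
$$
The next lemma is a uniform version of the usual weak cluster point argument.

**Lemma 2.2.** *For each $\varepsilon>0$ there is $K>0$ such that $\langle q,x\rangle\le\varepsilon(1+\|x\|^2)+KF(x)$ for all $x$.*

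*Proof.* Otherwise there are points $u_k$ with $\langle q,u_k\rangle>\varepsilon(1+\|u_k\|^2)+kF(u_k)$. They are bounded, and $F(u_k)\to0$. A weak cluster point $u$ belongs to $S$ and satisfies $\langle q,u\rangle\ge\varepsilon$, contradicting (2.3). □

**Lemma 2.3.** *Let $\lambda\in(0,1)$, $\mu=1-\lambda$ and $m=\lambda\mu$. For all $z,e\in\mathcal H$,*
$$
2\langle Dz,e+\lambda z\rangle\ge\lambda(1-\kappa^2)\|z\|^2-\|e\|^2/\lambda .\tag{2.4}
$$
*Suppose also that $b>0$ and $b(1-\sqrt{1-\kappa^2})<2m$, and put $\nu=\max\{b-2m,0\}$. Then there is $\delta>0$ such that*
$$
Q(z,e):=\mu\|e\|^2+b\langle Dz,e+\lambda z\rangle-\nu\langle z,e\rangle\ge\delta(\|z\|^2+\|e\|^2).
$$

*Proof.* Squaring the first inequality of (2.3) gives $2\langle Dz,z\rangle\ge\|Dz\|^2+(1-\kappa^2)\|z\|^2$. Together with $2\langle Dz,e\rangle\ge-\lambda\|Dz\|^2-\|e\|^2/\lambda$, this proves (2.4).

If $b<2m$, then (2.4) gives
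$$2Q\ge(2\mu-b/\lambda)\|e\|^2+b\lambda(1-\kappa^2)\|z\|^2,$$
and both coefficients are positive.

If $b\ge2m$, put $w=e+\lambda z$. Then
$$
\begin{aligned}
Q&=\mu\|w\|^2+\lambda(b-m)\|z\|^2-b\langle z-Dz,w\rangle\\
&\ge\mu\|w\|^2+\lambda(b-m)\|z\|^2-b\kappa\|z\|\|w\| .
\end{aligned}
$$
This form in $(\|z\|,\|w\|)$ is positive definite when $b^2\kappa^2<4m(b-m)=b^2-(b-2m)^2$. That inequality holds because $0\le b-2m<b\sqrt{1-\kappa^2}$. □

## 3 VAGA with Prescribed Parameters

Given a starting index $n_0\ge1$ and points $x_{n_0-1},x_{n_0}\in\mathcal H$, VAGA computes

$$
\begin{aligned}
z_n&=x_n+\alpha_n(x_n-x_{n-1}),\\
y_n&=(1-\beta_n)z_n+\beta_nf(z_n),\\
x_{n+1}&=\operatorname{prox}_{c_nh}(y_n-c_n\nabla g(y_n)).
\end{aligned}\tag{3.1}
$$

Throughout the paper we assume:

- $(\mathrm P_1)$ $\alpha_n=(t_{n-1}-1)/t_n\in[0,1]$, where $t_n\ge1$ and $r:=\limsup_n (t_n^2-t_{n-1}^2)/t_n<\infty$;
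- $(\mathrm P_2)$ $\beta_n\in(0,1]$ and $\beta_n\to0$;
- $(\mathrm P_3)$ $\inf_n c_n>0$, $c_n\le1/L$ and $\sum|c_{n+1}-c_n|<\infty$.

The bound $c_n\le1/L$ is used only through (2.2) at $y=y_n$. The nonincreasing backtracking steps of [3] are therefore also allowed.

Since $t_n\ge1$, we have $r\ge0$. Also $t_{n-1}-t_n\le1$, and $t_n-t_{n-1}\le(t_n^2-t_{n-1}^2)/t_n$ whenever $t_n\ge t_{n-1}$. Thus $\{t_n\}$ has bounded increments and $\sum1/t_n=\infty$. If $r<1$, then for large $n$
$$
|t_n-t_{n-1}|\le1,\qquad \tfrac12\le t_n/t_{n-1}\le2.\tag{3.2}
$$
Conditions of the type $r<1$ appear in the analysis of the method without viscosity by Attouch and Cabot [1]. The main example is
$$
\alpha_n=\frac{n-1}{n+a-1},\qquad t_n=\frac{n+a-1}{a-1},\qquad r=\frac2{a-1}\qquad(a>1).\tag{3.3}
$$

Convergence will be decided by comparing $b_n:=\beta_nt_n^2$ with the thresholds
$$
\Lambda(r)=\begin{cases}1/2,&0\le r\le1/2,\\2r(1-r),&1/2<r<1,\\0,&r\ge1,\end{cases}
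\qquad
\Lambda_\kappa(r)=\frac{\Lambda(r)}{1-\sqrt{1-\kappa^2}} .
$$
For $r<1$ we set $\Lambda_0(r)=\infty$. Note that $\Lambda(r)=\sup_{r<\lambda<1}2\lambda(1-\lambda)$ when $r<1$.

## 4 Analysis of VAGA

In this section $r<1$. Fix $\lambda\in(r,1)$, and let $\mu=1-\lambda$ and $m=\lambda\mu$. Write
$$
v_n=x_n-x_{n-1},\qquad F_n=F(x_n),\qquad \sigma_n=\beta_nt_n,\qquad e_n=(t_n-\lambda)\alpha_nv_n .
$$
We shall prove that
$$G_n:=t_n^2F_n+t_n^2\|v_n\|^2+\|x_n\|^2\longrightarrow0 .$$
Boundedness of the iterates is not assumed at any stage.

### 4.1 An energy estimate for $\{x_n\}$

We use an energy of the kind familiar from the study of Nesterov's method [1, 12]:
$$
E_n=2c_{n-1}t_{n-1}^2F_n+\|W_n\|^2+m\|x_{n-1}\|^2,\qquad W_n=t_{n-1}v_n+\lambda x_{n-1}.
$$
By $(\mathrm P_3)$ and (3.2), for large $n$
$$C^{-1}G_n\le E_n\le CG_n.\tag{4.1}$$

**Proposition 4.1.** *Put $\eta_n=8|c_n-c_{n-1}|$. There is $\delta_0>0$ such that, for large $n$,*
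$$
\begin{aligned}
E_{n+1}-E_n\le{}&-\delta_0t_nF_n-\mu(2t_{n-1}-1)\|v_n\|^2\\
&-2\sigma_n\langle Dz_n-q,e_n+\lambda z_n\rangle+\sigma_n^2\|Dz_n-q\|^2+\eta_nG_n .
\end{aligned}\tag{4.2}
$$
*Moreover,*
$$
t_n(2t_{n-1}-1)\|v_n\|^2\ge\max\{2\|e_n\|^2,\ \tfrac12t_n^2\|v_n\|^2\}.\tag{4.3}
$$

*Proof.* Let $U_n=(t_{n-1}-1)v_n+\lambda x_n=e_n+\lambda z_n$ and $u=(1-\lambda/t_n)x_n$. Since $y_n=z_n-\beta_n(Dz_n-q)$, we have
$$
t_n(x_{n+1}-u)=W_{n+1},\qquad t_n(y_n-u)=U_n-\sigma_n(Dz_n-q).
$$
Convexity gives $F(u)\le(1-\lambda/t_n)F_n$. Multiplying (2.2) by $t_n^2$, we get
$$
2c_nt_n^2F_{n+1}+\|W_{n+1}\|^2\le2c_nt_n(t_n-\lambda)F_n+\|U_n-\sigma_n(Dz_n-q)\|^2 .
$$
Next, $W_n=U_n+\mu v_n$ and $\mu^2+m=\mu$, so
$$
\|W_n\|^2+m\|x_{n-1}\|^2=\|U_n\|^2+m\|x_n\|^2+\mu(2t_{n-1}-1)\|v_n\|^2 .
$$
Combining the last two displays bounds $E_{n+1}-E_n$. The coefficient of $F_n$ in this bound is
$$
2c_n(t_n^2-t_{n-1}^2-\lambda t_n)+2(c_n-c_{n-1})t_{n-1}^2\le-\delta_0t_n+\eta_nt_n^2 ,
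$$
because $\lambda>r$. This proves (4.2).

Finally, $\|e_n\|^2\le t_n^2\alpha_n\|v_n\|^2=t_n(t_{n-1}-1)\|v_n\|^2$ and $2t_{n-1}-1\ge t_{n-1}\ge t_n/2$. These give (4.3). □

### 4.2 Convergence Analysis

**Theorem 4.2.** *Assume $(\mathrm P_1)$–$(\mathrm P_3)$ with $r<1$, and let $f$ be a $\kappa$-contraction. Suppose that*
$$
\sum_n\beta_nt_n=\infty,\qquad \beta_nt_n^2\to b<\Lambda_\kappa(r).
$$
*Then every sequence generated by (3.1) converges strongly to $x^*=P_Sf(x^*)$, and*
$$
F(x_n)-\min F=o(t_n^{-2}),\qquad\|x_n-x_{n-1}\|=o(t_n^{-1}).
$$
*If $b\le\Lambda(r)$, the condition on $b$ holds for every $\kappa<1$.*

*Proof.* Choose $\lambda\in(r,1)$ with $b(1-\sqrt{1-\kappa^2})<2m$. Write $R_n$ for any quantity with $|R_n|/(1+G_n)\to0$. Since $\sigma_n^2=b_n\beta_n\to0$ and $\|Dz_n-q\|^2\le C(1+G_n)$,
$$
\sigma_n^2\|Dz_n-q\|^2=\sigma_nR_n.\tag{4.4}
$$

**Case 1: $b=0$.** We have $\|e_n\|\le t_n\|v_n\|$ and $\|z_n\|^2\ge\frac12\|x_n\|^2-\|v_n\|^2$. With $\delta_1=\lambda(1-\kappa^2)/2$, inequality (2.4) gives
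$$
-2\langle Dz_n,e_n+\lambda z_n\rangle\le Ct_n^2\|v_n\|^2-\delta_1\|x_n\|^2 .
$$
For each $\varepsilon>0$, Young's inequality and Lemma 2.2 give a constant $K_\varepsilon$ such that
$$
\begin{aligned}
2\langle q,e_n+\lambda z_n\rangle&\le2\|q\|t_n\|v_n\|+2\lambda\langle q,x_n\rangle\\
&\le\varepsilon(1+G_n)+K_\varepsilon t_n^2(F_n+\|v_n\|^2).
\end{aligned}
$$
By (4.3) and $1/t_n=\sigma_n/b_n$, the sum of the first two terms on the right of (4.2) is at most
$$-\delta\,\frac{\sigma_n}{b_n}\,t_n^2(F_n+\|v_n\|^2).$$
For each fixed $\varepsilon$, eventually $\delta/b_n\ge C+K_\varepsilon+\delta_1$. As $\varepsilon$ is arbitrary,
$$
E_{n+1}-E_n\le-\delta_1\sigma_nG_n+\sigma_nR_n+\eta_nG_n .
$$
By (4.1), it follows that $E_{n+1}\le(1-\delta\sigma_n+C\eta_n)E_n+o(\sigma_n)$. Lemma 2.1 gives $E_n\to0$, hence $G_n\to0$.

**Case 2: $b>0$.** Now $t_n\to\infty$. By (3.2), the vectors
$$z_n-x_n,\qquad x_{n-1}-x_n,\qquad e_n-t_nv_n=(t_{n-1}-1-t_n-\lambda\alpha_n)v_n$$
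have norm at most $C\|v_n\|\le C\sqrt{G_n}/t_n$. Lemma 2.2 and $F_n\le G_n/t_n^2$ show that the positive part of $\langle q,x_n\rangle$ is of type $R_n$. With $\psi_n=|\langle q,x_n\rangle|$, we therefore have
$$\langle q,x_n\rangle=-\psi_n+R_n.\tag{4.5}$$
Multiply (4.2) by $t_n$, and use (4.3)–(4.5) and $t_n\sigma_n\to b$. This gives
$$
\begin{aligned}
t_n(E_{n+1}-E_n)\le{}&-\delta_0t_n^2F_n-2\mu\|e_n\|^2-2b\langle Dz_n,e_n+\lambda z_n\rangle\\
&+2b\langle q,e_n\rangle-2\lambda b\psi_n+R_n+t_n\eta_nG_n .
\end{aligned}
$$
With $\nu$ as in Lemma 2.3, define
$$
J_n=\nu\|x_{n-1}\|^2-2b\langle q,x_{n-1}\rangle,\qquad\Phi_n=E_n+J_n .
$$
A linear correction of this type is used for constant $f$ in [9]. The choice of $\nu$ is what yields the threshold. We have
$$
\begin{aligned}
t_n(J_{n+1}-J_n)&=\nu\langle x_n+x_{n-1},t_nv_n\rangle-2b\langle q,t_nv_n\rangle\\
&=2\nu\langle z_n,e_n\rangle-2b\langle q,e_n\rangle+R_n .
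\end{aligned}
$$
Adding the two estimates and applying Lemma 2.3, we obtain for large $n$
$$
\begin{aligned}
t_n(\Phi_{n+1}-\Phi_n)&\le-\delta_0t_n^2F_n-2Q(z_n,e_n)-2\lambda b\psi_n+R_n+t_n\eta_nG_n\\
&\le-\delta(G_n+\psi_n)+o(1)+t_n\eta_nG_n .
\end{aligned}\tag{4.6}
$$
By (4.5), $\Phi_n=E_n+\nu\|x_{n-1}\|^2+2b\psi_n+R_n$. Hence
$$
C^{-1}G_n-o(1)\le\Phi_n\le C(G_n+\psi_n)+o(1).\tag{4.7}
$$
Put $\chi_n=\max\{\Phi_n,0\}$. From (4.6) and (4.7),
$$
\chi_{n+1}\le(1-\delta/t_n+C\eta_n)\chi_n+o(1/t_n)+C\eta_n .
$$
Lemma 2.1 gives $\chi_n\to0$, and (4.7) then gives $G_n\to0$. □

**Corollary 4.3.** *Let $\alpha_n\in[0,1]$ converge to some $\alpha<1$. Under $(\mathrm P_2)$, $(\mathrm P_3)$ and $\sum\beta_n=\infty$, VAGA converges strongly to $x^*$ for every contraction.*

*Proof.* Put $t_{n-1}=1+\alpha_n+\alpha_n\alpha_{n+1}+\cdots$. Then $t_{n-1}-1=\alpha_nt_n$ and $t_n\to1/(1-\alpha)$. Theorem 4.2 applies with $r=b=0$. □

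**Remark 4.4.** Under $(\mathrm C_1)$–$(\mathrm C_2)$, the results of [13] also allow general monotone operators and steps up to $2/L$. Neither extension is possible in Theorem 4.2. Take $f=0$, $\alpha_n\to1$ and $\beta_n\to0$.

- Replace $\partial h$ by multiplication by $i$ on $\mathbb C=\mathbb R^2$, and let $g=0$, $c_n=1$. The limiting recurrence has characteristic roots $(1\pm e^{-i\pi/4})^{-1}$.
- Let $g(x)=Lx^2/2$, $h=0$ and $c_n=3/(2L)$. The roots are $(-1\pm\sqrt3)/2$.

In each case exactly one root has modulus greater than one. The Poincaré–Perron theorem gives a solution for which $x_{n+1}/x_n$ tends to that root, and this solution is unbounded.

## 5 Sharpness of the Threshold

Call a parameter schedule *$\kappa$-admissible* if (3.1) converges strongly to $x^*$ for every Hilbert space, every problem (2.1), every $\kappa$-contraction, every starting index and all starting points. Call it *admissible* if it is $\kappa$-admissible for all $\kappa<1$.

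In all examples of this section, $g=0$, $h$ is finite and continuous, $f$ is linear and $x^*=0$. The orbits start at a large index. If $\alpha_n>0$ and $\beta_n\le1/2$ for all $n$, they can be continued backwards to $n=1$: choose $y_n\in x_{n+1}+c_n\partial h(x_{n+1})$, and solve (3.1) for $z_n$ and then for $x_{n-1}$.

With $D=I-f$, the examples have the form $x_{n+1}=z_n-\beta_nDz_n-\pi_n$. Put $d_n=(t_{n-1}-1)v_n$. Then $z_n=x_n+d_n/t_n$ and
$$
\begin{aligned}
t_n(x_{n+1}-x_n)&=d_n-t_n^{-1}(b_nDz_n+t_n^2\pi_n),\\
t_n(d_{n+1}-d_n)&=-d_n-(1-t_n^{-1})(b_nDz_n+t_n^2\pi_n).
\end{aligned}\tag{5.1}
$$
If $b_n\to b\in(0,\infty)$, then $t_n\to\infty$, and the linear part of (5.1) tends to the operator
$$M(x,d)=(d,\,-d-bDx).\tag{5.2}$$

### 5.1 Examples on the line and in the plane

**Proposition 5.1.** *If $\sum\beta_nt_n<\infty$, the schedule is not $\kappa$-admissible for any $\kappa$.*

*Proof.* Take $\mathcal H=\mathbb R$, $F=0$ and $f=0$. Start from $x_{N-1}=x_N=1$, where $\sum_{n\ge N}\beta_nt_n\le1/2$. For $u_n=x_n+d_n$, equations (5.1) give
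$$
u_{n+1}=u_n-\beta_nt_nz_n,\quad z_n=x_n+\frac{u_n-x_n}{t_n},\quad x_{n+1}=x_n+\frac{u_{n+1}-x_n}{t_n}.
$$
By induction, $u_n\ge1-\sum_{k=N}^{n-1}\beta_kt_k$ and $x_n,z_n,u_n\in[1/2,1]$. Thus $x_n\not\to0$. □

**Lemma 5.2.** *Let $M_n\to M$ be complex $2\times2$ matrices, and let $0<\tau_n\to0$. Suppose that $M$ has eigenvalues $s,s'$ with eigenvectors $(1,s),(1,s')$, and that $\operatorname{Re}s'<\operatorname{Re}s$. For large $N$, the first coordinate $x_n$ of the solution of $X_{n+1}=(I+\tau_nM_n)X_n$, $X_N=(1,s)$, satisfies*
$$
|x_n|\ge\frac12\prod_{k=N}^{n-1}\big(1+\tau_k\operatorname{Re}s-C\tau_k\|M_k-M\|\big),
$$
*and all the factors are positive.*

*Proof.* Write $X_n=\xi_n(1,s)+\xi_n'(1,s')$. If $|\xi'_n|\le|\xi_n|/2$, then
$$
\begin{aligned}
|\xi_{n+1}|&\ge(1+\tau_n\operatorname{Re}s-C\tau_n\|M_n-M\|)\,|\xi_n|,\\
|\xi'_{n+1}|&\le\tfrac12(1+\tau_n\operatorname{Re}s'+o(\tau_n))\,|\xi_n| .
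\end{aligned}
$$
For large $N$, the inequality $|\xi'_n|\le|\xi_n|/2$ therefore persists, and $|x_n|\ge|\xi_n|/2$. □

As in the constant-coefficient setting of [2], rotations cause instability.

**Proposition 5.3.** *Let $0<\kappa<1$, $\mathcal H=\mathbb C$ and $F=0$. In each of the following cases, there is a map $f(x)=\zeta x$ with $|\zeta|\le\kappa$ for which some orbit of (3.1) does not tend to $0$:*

1. *$b_n\to b\in(\Lambda_\kappa(0),\infty)$;*
2. *$b_n\to b=\Lambda_\kappa(0)$ and $\sum(|b_n-b|+1/t_n)/t_n<\infty$;*
3. *$b_n\to\infty$ and $\beta_n^{-1/2}-\beta_{n-1}^{-1/2}\to0$.*

*In cases 1 and 3, the orbit satisfies $|x_n|\to\infty$.*

*Proof.* In cases 1 and 2, system (5.1) has the form of Lemma 5.2, with $\tau_n=1/t_n$ and $\|M_n-M\|\le C(|b_n-b|+1/t_n)$. If $\zeta=(s^2+s+b)/b$, the eigenvalues of $M$ are $s$ and $-1-s$. Since $b>1/2$, we may take $s=i\sqrt{b-1/2}$. This gives
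$$|\zeta|^2=\frac{b-1/4}{b^2}=1-\Big(1-\frac1{2b}\Big)^2 .$$
In case 2 this equals $\kappa^2$, and Lemma 5.2 gives $\liminf|x_n|>0$. In case 1 it is less than $\kappa^2$. We can then move $s$ slightly into $\operatorname{Re}s>0$ while keeping $|\zeta|<\kappa$. As $\sum\tau_n=\infty$, we get $|x_n|\to\infty$.

In case 3, take $\zeta=i\kappa$, $\tau_n=\sqrt{\beta_n}$ and $X_n=(x_n,v_n/\tau_{n-1})$. The assumptions give
$$\sum\tau_n=\infty,\qquad \tau_{n-1}/\tau_n=1+o(\tau_n),\qquad 1-\alpha_n=O(1/t_n)=o(\tau_n).$$
Since $v_{n+1}=\alpha_nv_n+\tau_n^2(\zeta-1)z_n$, Lemma 5.2 applies with limit matrix $(x,d)\mapsto(d,(\zeta-1)x)$. One of its eigenvalues $\pm\sqrt{i\kappa-1}$ has positive real part. □

### 5.2 An infinite-dimensional example

It remains to treat $\Lambda(r)<b\le1/2$. Here we construct a convex objective whose subgradients keep the orbit moving near the unit sphere. Examples of weak convergence along a curve go back to Hundal [7], and we borrow the Gaussian curve from Bauschke and Tung [4, 5]. The additional task is to overcome a viscosity term with $\sum\beta_nt_n=\infty$, all the way down to the threshold.

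**Proposition 5.4.** *Suppose that $(t_n^2-t_{n-1}^2)/t_n\to r>1/2$ and $b_n\to b\in(\Lambda(r),1/2]$. On $L^2(\mathbb R)$, there are a linear contraction $f$ and a Lipschitz convex function $h$ such that, with $g=0$, we have $x^*=0$ and some orbit of (3.1) satisfies $x_n\rightharpoonup0$ and $\|x_n\|\to1$.*

*Proof.* **Step 1: a curve and a force.** Let $T_\xi$ be translation by $\xi$ in $L^2(\mathbb R)$. Let $w(\xi)=T_\xi w(0)$, where $w(0)$ is the function $\tau\mapsto(2/\pi)^{1/4}e^{-\tau^2}$. The curve $w$ is smooth, tends weakly to $0$ as $\xi\to\infty$, and satisfies $\langle w(\xi),w(\xi')\rangle=e^{-(\xi-\xi')^2/2}$. Differentiation gives
$$
\begin{gathered}
\langle w'(0),w(\xi)\rangle=\xi e^{-\xi^2/2},\\
\langle w'(0),w'(\xi)\rangle=-\langle w''(0),w(\xi)\rangle=(1-\xi^2)e^{-\xi^2/2}.
\end{gathered}\tag{5.3}
$$
For small $\varepsilon>0$, define
$$
f=(1-\varepsilon^3)T_{\varepsilon/r},\qquad\gamma(s)=w(\varepsilon s),\qquad\Gamma(s)=-\gamma''(s)-\gamma'(s)-bD\gamma(s).
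$$
Then $\Gamma(s)=T_{\varepsilon s}\Gamma(0)$. Taylor's formula gives, in norm,
$$
\Gamma(0)=-A_1\varepsilon w'(0)-A_2\varepsilon^2w''(0)+O(\varepsilon^3),\qquad\sup_s\|\Gamma'(s)\|=O(\varepsilon^2),\tag{5.4}
$$
where $A_1=1-b/r$ and $A_2=1-b/(2r^2)$. Both numbers lie in $(0,1)$, because $0<b\le1/2<r$. The quantities
$$
\begin{aligned}
\varphi&:=-\frac1r\langle\Gamma(s),\gamma'(s)\rangle=\frac{A_1}r\varepsilon^2+O(\varepsilon^3),\\
\Delta&:=\langle\Gamma(s),\gamma(s)\rangle-\varphi=\frac{b-2r(1-r)}{2r^2}\,\varepsilon^2+O(\varepsilon^3)
\end{aligned}
$$
do not depend on $s$. For sufficiently small $\varepsilon$, the following hold:

- (a) $\varphi>0$ and $\Delta>0$;
- (b) $\langle\Gamma'(s)-r\Gamma(s),\gamma'(s')\rangle\ge rA_1\varepsilon^2/2$ whenever $\varepsilon|s-s'|\le1/2$;
- (c) $\langle\Gamma(s),\gamma(s')\rangle\le\Delta/2$ whenever $\varepsilon(s'-s)\ge1/2$;
- (d) $\varphi\, e^{r/(2\varepsilon)}\ge4\|\Gamma(0)\|$.

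Indeed, (a) follows from $b>2r(1-r)$. Put $\xi=\varepsilon(s'-s)$. By (5.3) and (5.4), the inner product in (b) equals $rA_1\varepsilon^2(1-\xi^2)e^{-\xi^2/2}+O(\varepsilon^3)$, and $\frac34e^{-1/8}>\frac12$. The inner product in (c) equals
$$-\big(A_1\varepsilon\xi+A_2\varepsilon^2(\xi^2-1)\big)e^{-\xi^2/2}+O(\varepsilon^3),$$
uniformly in $\xi$. The bracket is nonnegative when $\xi\ge1/2$ and $\varepsilon\le A_1/2$, while $\Delta$ has order $\varepsilon^2$. Finally, the left side of (d) tends to infinity as $\varepsilon\to0$.

Fix such an $\varepsilon$. From now on, $o(\cdot)$ refers to $n\to\infty$.

**Step 2: an orbit that follows the curve.** Put $\rho=r/2$. Since $t_n\to\infty$ with bounded increments, we have $t_n-t_{n-1}\to\rho$, so $t_n\sim\rho n$. Let
$$
s_n=\rho^{-1}\log(\rho n),\qquad p_n=e^{-rs_n}\Gamma(s_n),\qquad c=\lim c_n>0 .
$$
Then $e^{-rs_n}=(\rho n)^{-2}$ and $t_n(s_{n+1}-s_n)\to1$. Starting from $x_0=x_1=0$, and with $z_n$ as in (3.1), define
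$$
x_{n+1}=z_n-\beta_nDz_n-(c_n/c)\,p_{n+1}.\tag{5.5}
$$
This is (5.1) with $t_n^2\pi_n=\Gamma(s_n)+o(1)$.

By the definition of $\Gamma$, the bounded sequence $Y_n=(\gamma(s_n),\gamma'(s_n))$ satisfies
$$t_n(Y_{n+1}-Y_n)=MY_n-(0,\Gamma(s_n))+o(1).$$
Hence $Z_n=(x_n,d_n)-Y_n$ satisfies
$$
\|t_n(Z_{n+1}-Z_n)-MZ_n\|\le o(1)(1+\|Z_n\|).
$$
Use the equivalent Hilbert norm $\|(x,d)\|_*^2=\|d+x/2\|^2+\|x\|^2/4$. For $Z=(x,d)$,
$$
\langle MZ,Z\rangle_*=-\tfrac12\|d\|^2-b\langle Dx,d+x/2\rangle\le-\delta\|Z\|_*^2 .
$$
The inequality is Lemma 2.3 with $\lambda=1/2$ and $\nu=0$, which applies because $0<b\le1/2$. Consequently
$$\|Z_{n+1}\|_*^2\le(1-\delta/t_n)\|Z_n\|_*^2+o(1/t_n)$$
for large $n$, and Lemma 2.1 gives $Z_n\to0$. In view of (5.1),
$$
x_n=\gamma(s_n)+o(1),\qquad\rho n\,v_{n+1}=\gamma'(s_n)+o(1).\tag{5.6}
$$
In particular, $x_n\rightharpoonup0$ and $\|x_n\|\to1$.

**Step 3: the force is a subgradient.** By (5.6), $-\langle p_k,v_{k+1}\rangle=(r\varphi+o(1))(\rho k)^{-3}$. We may thus define
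$$
\begin{aligned}
h_n&:=-\sum_{k\ge n}\langle p_k,v_{k+1}\rangle=(\varphi+o(1))e^{-rs_n},\\
\ell_n(x)&:=h_n+\langle p_n,x-x_n\rangle=e^{-rs_n}\big(\langle\Gamma(s_n),x\rangle-\Delta_n\big),
\end{aligned}
$$
where $\Delta_n\to\Delta$. By (a), (b) and (5.6), there is $N$ such that, for all $n\ge N$,
$$
\Delta_n\ge\tfrac34\Delta,\quad h_n\ge\tfrac12\varphi e^{-rs_n},\quad\|x_n\|\le2,\quad\|\Gamma(0)\|\,\|x_n-\gamma(s_n)\|\le\tfrac14\Delta,
$$
and
$$
\Big\langle\frac{d}{ds}\big(e^{-rs}\Gamma(s)\big),v_{n+1}\Big\rangle\ge0\qquad\text{whenever }\varepsilon|s-s_n|\le\tfrac12.\tag{5.7}
$$
We claim that $\ell_n(x_j)\le h_j$ for all $n,j\ge N$. Equality holds when $j=n$. For $j\ne n$ there are three cases.

*Suppose $\varepsilon|s_j-s_n|\le1/2$.* Since $h_{k+1}-h_k=\langle p_k,v_{k+1}\rangle$,
$$
h_j-\ell_n(x_j)=\begin{cases}\sum_{k=n}^{j-1}\langle p_k-p_n,v_{k+1}\rangle,&j>n,\\[2pt] \sum_{k=j}^{n-1}\langle p_n-p_k,v_{k+1}\rangle,&j<n.\end{cases}
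$$
Each term is nonnegative, as we see by integrating (5.7), with index $k$, between $s_k$ and $s_n$.

*Suppose $\varepsilon(s_j-s_n)>1/2$.* By (c),
$$\ell_n(x_j)\le e^{-rs_n}\big(\tfrac12\Delta+\tfrac14\Delta-\tfrac34\Delta\big)=0\le h_j.$$

*Suppose $\varepsilon(s_n-s_j)>1/2$.* By (d),
$$\ell_n(x_j)\le2\|\Gamma(0)\|e^{-rs_n}\le\tfrac12\varphi e^{-rs_j}\le h_j.$$

This proves the claim. Now set
$$h=c^{-1}\max\Big\{0,\ \sup_{n\ge N}\ell_n\Big\}.$$
The slopes $p_n$ are bounded and $\ell_n(0)<0$. So $h$ is convex and Lipschitz, with $h(0)=0=\min h$. Since $f(0)=0$, we have $x^*=0$. The claim gives $h(x_n)=\ell_n(x_n)/c$, and hence $p_n/c\in\partial h(x_n)$ for $n\ge N$. Therefore (5.5) says precisely that $x_{n+1}=\operatorname{prox}_{c_nh}(y_n)$ for $n\ge N$. □

### 5.3 The exact parameter range

**Theorem 5.5.** *Assume $(\mathrm P_1)$–$(\mathrm P_3)$, and suppose that $(t_n^2-t_{n-1}^2)/t_n\to r$ and $\beta_nt_n^2\to b<\infty$.*

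1. *If $r<1$, the schedule is admissible if and only if $\sum\beta_nt_n=\infty$ and $b\le\Lambda(r)$.*
2. *If $r\ge1$ and $b>0$, it is not admissible.*
3. *If $r\le1/2$ and $0<\kappa<1$, it is $\kappa$-admissible for $0<b<\Lambda_\kappa(r)$, and it is not $\kappa$-admissible for $b>\Lambda_\kappa(r)$.*

*Proof.* The positive assertions follow from Theorem 4.2; note that $b>0$ implies $\sum\beta_nt_n=\infty$. Divergence of this series is necessary by Proposition 5.1.

If $b>1/2$, then $b>\Lambda_\kappa(0)$ for $\kappa$ close to $1$, and Proposition 5.3 applies. If $\Lambda(r)<b\le1/2$, then $r>1/2$, and Proposition 5.4 applies. This proves assertions 1 and 2.

Finally, $\Lambda_\kappa(r)=\Lambda_\kappa(0)$ for $r\le1/2$, so Proposition 5.3 completes assertion 3. □

**Corollary 5.6.** *Assume $(\mathrm P_3)$. Let $\alpha_n=\frac{n-1}{n+a-1}$, and let $\beta_n=Bn^{-p}$ for large $n$, where $a>1$ and $B,p>0$. The schedule is admissible if and only if (1.1) holds. For $a\ge5$ and $0<\kappa<1$, it is $\kappa$-admissible if and only if*
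$$
p=2\qquad\text{and}\qquad B<\frac{(a-1)^2}{2\big(1-\sqrt{1-\kappa^2}\big)} .
$$
*In both convergence ranges, $F(x_n)-\min F=o(n^{-2})$ and $\|x_n-x_{n-1}\|=o(n^{-1})$.*

*Proof.* Use (3.3). Proposition 5.1 excludes $p>2$, and case 3 of Proposition 5.3 excludes $p<2$. For $p=2$, we have $b=B/(a-1)^2$ and $b_n-b=O(1/n)$. The number $(a-1)^2\Lambda(2/(a-1))$ equals $0$ for $a\le3$, $4(a-3)$ for $3<a\le5$, and $(a-1)^2/2$ for $a\ge5$. Now apply Theorem 5.5. Equality in the $\kappa$-dependent bound is excluded by case 2 of Proposition 5.3. The rates follow from Theorem 4.2. □

### 5.4 Application to multitask regression

The multitask experiments in [13] use $\alpha_n=(n-1)/(n+3)$, so $a=4$, together with $\beta_n=1/(n+1)$ and $f(x)=0.8x$. For this particular $f$, the map $I-f$ is a gradient. Proposition 5.3 shows that the same schedule is not $\kappa$-admissible for any $\kappa>0$.

With $\beta_n=4/(n+2)^2$ instead, we have $b=4/9=\Lambda(2/3)$. Theorem 4.2 then gives convergence to $x^*$ and objective error $o(1/n^2)$ for $\ell_{21}$-regularized least squares, with every contraction. Over the class (2.1), the constant $4$ cannot be increased.

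Theorem 4.2 cannot be obtained by verifying $(\mathrm C_2)$. Take $a=4$, $\beta_n=1/n^2$, $F=0$ and $f=0$ on $\mathbb R$. The larger eigenvalue of (5.2) is $(\sqrt5-3)/6$, and $\sum_{k\le n}1/t_k\sim3\log n$. Lemma 5.2 gives an orbit with $|x_n|\ge n^{-1/2}$ for large $n$. This orbit tends to $0$ by Theorem 4.2. It violates $(\mathrm C_2)$, which would force $x_n=o(1/n)$.

## 6 Conclusions

We replaced the assumptions on the iterates in the convergence theorem for VAGA by explicit conditions on its parameters. Under these conditions, strong convergence and the accelerated rate hold together for arbitrary contractions. Matching counterexamples give the exact range, including its boundary, in which convergence holds for all contractions. For Nesterov momentum and power-law viscosity, this range is completely described by (1.1).

Some questions remain. For a fixed $\kappa\in(0,1)$ and $1/2<r<1$, we locate the threshold only between $\Lambda_\kappa(r)$ and $\Lambda_\kappa(0)$. We also do not classify general schedules with $r\ge1$ and $b=0$.
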